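\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bl}{\bar{\boldsymbol{\ell}}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{asp}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{The arithmetic cost of efficient estimating functions in the Cox model with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Cox model with ties, \citet{baer} derived the efficient score and, assuming finitely many failure mass points, gave an efficient estimating function that can be evaluated in linear time. We determine how far this can be extended when computation consists of real arithmetic and comparisons on the relative risks. First, we consider estimating functions computed as covariate-weighted sums of residuals. We assume bounded covariates, a positive chance of surviving follow-up, and a continuously distributed relative risk that does not determine the covariates. Efficiency at linear cost is then possible if and only if there are finitely many mass points. With $k$ hazard jumps of distinct sizes the optimal cost has order $n\log k$, and with infinitely many any superlinear budget suffices. Next, we show that evaluating the exact Cox score to within $\epsilon$ per observation, with ties of size at most $d$, has worst-case cost of order $n\log\min\{d,\log(1/\epsilon)\}$. In the worst case, Baer's profiled score costs at least as much, up to a constant, even if every tie is a pair.
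\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Suppose that $n$ subjects with baseline covariates are followed until failure or censoring. When failure times are continuous, the estimator of \citet{cox} requires no compromise between precision and speed. It attains the semiparametric efficiency bound \citep{begun}, and after the times are sorted its score is obtained from a few running sums.

Ties complicate the computation. Cox's exact partial likelihood sums over subsets of each risk set, and the recursion of \citet{howard} and \citet{gail} takes order $d(r-d)$ operations for $d$ failures among $r$ subjects. The approximations of \citet{breslow} and \citet{efron} are fast but generally inconsistent when there are mass points. \citet{tan} proposed a Mantel--Haenszel estimating function that is unbiased and needs only running sums. Recently, \citet{baer} derived the efficiency bound for an arbitrary failure distribution. Under the assumption of finitely many mass points, he showed that the bound is attained both by the exact estimator and by the root of a profiled score. He recommended the latter on computational grounds, since its cost at each tied time is linear in the size of the risk set. This leaves open whether efficiency in linear time requires the finiteness assumption, and whether the exact score is inherently the more expensive of the two.

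The closest computational results concern a single risk set. Product trees give the required probabilities in $O(r\log^2r)$ operations \citep{tarlow,biscarri}, and \citet{cho} brought such Poisson--binomial calculations to Cox regression. Approximate methods use exponential tilting \citep{peres} and the sparsity of the Fourier transform \citep{dks,chen}. In the other direction, the degree method of \citet{strassen}, \citet{baur} and \citet{benor} gives superlinear lower bounds for exact computation, including order $r\log\min(d,r-d)$ for one denominator of the exact partial likelihood. \citet{cucker} gave lower bounds for approximating piecewise polynomial functions. These bounds concern a prescribed function at its worst input. An efficient estimating function is prescribed only up to $o_{\P}(n^{1/2})$, and only on typical samples, and we know of no earlier lower bound for that task.

We make three contributions, all for algorithms that use real arithmetic and comparisons. First, we prove a lower bound for every efficient estimating function that is computed through a vector of residuals. Under the conditions on follow-up and covariates in Section~\ref{sec:eff}, if the baseline hazard has jumps of $k$ distinct sizes, then the cost is at least of order $n\log k$ with probability tending to one. Second, we construct a closed-form efficient estimating function that matches this bound and allows infinitely many mass points. Together these results show that, within this class, Baer's finiteness assumption is exactly the condition for efficiency at linear cost. Third, we find the worst-case cost of the exact Cox score at every tolerance, and show that the worst-case cost of the profiled score is never of smaller order. The lower bounds use no unproved hardness assumptions. Section~\ref{sec:back} sets out the statistical and computational models, Section~\ref{sec:eff} gives the first two results, and Section~\ref{sec:scores} gives the third. Proofs are in the appendices.

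\section{Background}
\label{sec:back}

In this section, we recall the model and its efficient score, review the estimating functions to be compared, and define the cost of a computation. Logarithms written $\log$ are to base two, and $c,C$ denote positive constants whose values may change.

\subsection{The Cox model}

An observation consists of covariates $\bL\in\R^p$, a time $X\in(0,\tau]$ and a failure indicator $\Delta$. Write $\delta F(t):=F(t)-F(t-)$, and define
\[
N(t):=I(X\le t,\Delta=1),\qquad Y(t):=I(X\ge t),\qquad Y^\dagger(t):=Y(t)-\delta N(t).
\]
We call $w:=e^{\bbeta^\top\bL}$ the relative risk. In the Cox model, the cumulative hazard of observed failure is
\[
\Lambda(t;\bL)=w\Lambda_c(t)+\sum_{u\in\mJ,\ u\le t}\frac{a_uw}{1+a_uw}.
\]
Here $\Lambda_c$ is continuous, $\mJ$ is the countable set of mass points, and $a_u>0$ is the baseline odds of failure at $u\in\mJ$. Put $a_u:=0$ for $u\notin\mJ$. The covariate and censoring distributions are not modeled.

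Let $M(t):=N(t)-\int_{(0,t]}Y(u)\,\dd\Lambda(u;\bL)$. \citet[Theorem 2]{baer} showed that the efficient score for $\bbeta$ is
\[
\bS_{\mathrm{eff}}=\int_{(0,\tau]}\{\bL-\bl(u)\}\,\dd M(u),\qquad
\bl(u):=\frac{\E\{\bL\,Y(u)w(1+a_uw)^{-2}\}}{\E\{Y(u)w(1+a_uw)^{-2}\}}.
\]

\subsection{Estimating function review}

Consider $n$ observations. At an observed failure time $t$, let $\mathcal R_t:=\{i:X_i\ge t\}$, let $r_t$ be its size, and let $d_t$ be the number of failures. Write $e_j(\mathcal R)$ for the $j$th elementary symmetric polynomial in $(w_i)_{i\in\mathcal R}$. The exact and profiled scores both have the form
\begin{equation}
\sum_{i=1}^n\bL_i(\Delta_i-\mu_i),\qquad \mu_i:=\sum_{t\,:\,i\in\mathcal R_t}\pi_{it}.\label{eq:score}
\end{equation}
For the \emph{exact score}, $\pi_{it}=w_ie_{d_t-1}(\mathcal R_t\setminus\{i\})/e_{d_t}(\mathcal R_t)$. The \emph{profiled score} of \citet[Section 4.3]{baer} uses the same value when $d_t=1$. When $d_t\ge2$ it uses $\pi_{it}=w_i/(w_i+u_t)$, where $u_t\ge0$ solves $\sum_{i\in\mathcal R_t}\pi_{it}=d_t$.

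For fixed $p$, Baer's operation counts are $O[n+\sum_t\{d_t(r_t-d_t)+r_t\}]$ for the exact score and $O(n+\sum_tr_t)$ for the profiled score. The sums run over tied times, and $u_t$ is found to a fixed tolerance. With $k$ mass points the second count is $O(nk)$. In general, either can have order $n^2$.

Both scores are instances of
\begin{equation}
\bU=\sum_{i=1}^n\bL_iR_i,\label{eq:resid}
\end{equation}
where the \emph{residuals} $R_1,\dots,R_n$ are functions of $(w_j,X_j,\Delta_j)_{j\le n}$. So are the estimating functions of Breslow, Efron and Tan. So is the gradient of any criterion $f$ that depends on $\bbeta$ and the covariates only through the relative risks, for which $R_i=w_i\,\partial f/\partial w_i$.

\subsection{The cost of a computation}

Like Baer, we study one evaluation at a fixed $\bbeta$ and do not charge for sorting the times. We use algebraic computation trees \citep{benor,bcs}, the standard model in which sorting has complexity $n\log n$.

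\begin{defn}
\label{defn:cost}
An \emph{algorithm} assigns a finite computation tree to each $n$, each value of $(X_i,\Delta_i)_{i\le n}$ and each value of an independent random seed. The tree applies $+,-,\times,\div$ to its inputs, to earlier results and to real constants, and it may branch on the sign of any result. The \emph{cost} of a run is $n$ plus the number of multiplications, divisions and sign tests. Additions, subtractions and multiplications by constants are free. A \emph{residual algorithm} has inputs $w_1,\dots,w_n$ and outputs $R_1,\dots,R_n$.
\end{defn}

The term $n$ pays for reading the data. Outputs and costs are assumed measurable. Leaving some operations free only strengthens a lower bound. It also hides little in our upper bounds: where we prove a cost of $O(n\log q)$, the number of operations of all kinds is $O(n\log^2q)$.

\section{The cost of efficiency}
\label{sec:eff}

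In this section, the observations are independent draws from a distribution $\P_0$ in the Cox model with coefficient $\bbeta_0$. Relative risks are evaluated at $\bbeta_0$ unless stated otherwise.

\begin{defn}
A residual algorithm is \emph{efficient at $\P_0$} if
\[
\sum_{i=1}^n\bL_iR_i=\sum_{i=1}^n\bS_{\mathrm{eff},i}+o_{\P_0}(n^{1/2}).
\]
\end{defn}

This is the expansion through which an estimating equation is shown to attain the efficiency bound. We work under the following standard condition.

\begin{asp}
\label{asp:reg}
The covariates are bounded and $\P_0(X=\tau,\Delta=0)>0$.
\end{asp}

\noindent Positive survival through $\tau$ implies that $\Lambda_c(\tau)<\infty$ and $\sum_{t\in\mJ}a_t<\infty$.

\subsection{The lower bound}

If the relative risk takes only a few values, then subjects can be pooled and computation is easy. We exclude this as follows.

\begin{asp}
\label{asp:cov}
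Conditionally on $\{X=\tau,\Delta=0\}$, the distribution of $w$ has no atoms, and $\bL$ is not almost surely a function of $w$.
\end{asp}

\noindent The assumption holds, for example, whenever $p\ge2$, $\bbeta_0\ne\boldsymbol 0$ and $\bL$ has a density. It ensures that the event
\[
\mathcal E:=\{X=\tau,\ \Delta=0,\ \var(\bL\mid w,X,\Delta)\ne0\}
\]
has positive probability, which we denote by $\rho$.

\begin{thm}
\label{thm:lower}
Suppose that Assumptions~\ref{asp:reg} and~\ref{asp:cov} hold and that the odds $(a_t)_{t\in\mJ}$ take at least $k$ distinct values. Then every residual algorithm that is efficient at $\P_0$ satisfies
\[
\P_0(\mathrm{cost}\ge c\rho\,n\log k)\to1,
\]
where $c>0$ is an absolute constant. If $\mJ$ is infinite, then $\mathrm{cost}/n\to\infty$ in probability.
\end{thm}

\noindent The proof shows that efficiency forces most residuals of subjects in $\mathcal E$ to be near $-\Lambda(\tau;\bL_i)$. As a function of $w$, the cumulative hazard has a pole at $-1/a_t$ for each mass point. Its graph can therefore be cut into about $k^2$ equally likely pieces by a few algebraic curves of degree about $k$, using the polynomial bisection of \citet{stone} and \citet{guth}. A theorem of \citet{barone} implies that a cheap algorithm can reach only a vanishing fraction of the ways in which subjects fall among the pieces.

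The bound holds at each fixed $\P_0$ and on typical samples. It applies to randomized algorithms, and even to algorithms that are told $\P_0$. The obstacle is thus the evaluation of the hazard, and it would remain if the baseline did not have to be estimated.

\subsection{A proposed estimating function}

We now construct residuals that attain the bound. Set aside the first $n_0$ subjects as a pilot sample, where $n_0\to\infty$ and $n_0\le n^{1/2}$. Define
\[
\widehat a_t:=\frac{\sum_{i\le n_0}\delta N_i(t)}{\sum_{i\le n_0}Y_i^\dagger(t)w_i}
\]
when the numerator is at least two and the denominator is positive, and $\widehat a_t:=0$ otherwise. Put $h_i(t):=(1+\widehat a_tw_i)^{-1}$ and, suppressing $t$,
\[
A_0:=\sum_{j>n_0}\delta N_jh_j,\qquad B_0:=\sum_{j>n_0}Y_j^\dagger w_jh_j,\qquad Q:=\sum_{j>n_0}Y_jw_jh_j^2.
\]
Pilot subjects receive residual zero. For $i>n_0$, let
\begin{equation}
R_i:=\sum_th_i(t)\,\frac{\delta N_i(t)B_0(t)-Y_i^\dagger(t)w_iA_0(t)}{Q(t)},\label{eq:proposal}
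\end{equation}
where $t$ runs over the failure times outside the pilot sample.

With $h_i\equiv1$ this is the estimating function of \citet{tan}, which is unbiased and has linear cost whatever $\mJ$ may be. The factors $h_i$ reweight its comparisons of failures with survivors. The same reweighted comparisons, with the true odds and a single risk set, are used to bound an information loss in \citet{lost}.

\begin{thm}
\label{thm:upper}
Under Assumption~\ref{asp:reg}, the residuals \eqref{eq:proposal} are efficient at $\P_0$, whether $\mJ$ is finite or infinite. Almost surely they can be computed at cost at most
\[
Cn\log\{2+\min(|\mJ|,n_0)\},
\]
where $C$ is absolute. If $\mathcal I:=\E(\bS_{\mathrm{eff}}\bS_{\mathrm{eff}}^\top)$ is nonsingular, then the equation $\bU(\bbeta)=\boldsymbol 0$ has, with probability tending to one, a root with influence function $\mathcal I^{-1}\bS_{\mathrm{eff}}$.
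\end{thm}

\noindent Because the estimating function is unbiased for every value of $\widehat a_t$, the pilot estimates need no rate of convergence. The pilot size may therefore grow as slowly as we please. Combining the theorems gives our main conclusion.

\begin{cor}
Under Assumptions~\ref{asp:reg} and~\ref{asp:cov}, there is a residual algorithm that is efficient at $\P_0$ and has cost $O_{\P_0}(n)$ if and only if $\mJ$ is finite. If $\mJ$ consists of $k\ge2$ points with distinct odds, the optimal cost lies between $c\rho\,n\log k$ and $Cn\log k$. If $\mJ$ is infinite, cost $O(n\omega_n)$ is attainable for every sequence $\omega_n\to\infty$.
\end{cor}

\begin{exmp}[Continuous]
If $\mJ$ is empty, then $\widehat a_t\equiv0$ almost surely. The residuals \eqref{eq:proposal} give the ordinary Cox score of the subjects outside the pilot sample, at linear cost.
\end{exmp}

\begin{exmp}[Discrete]
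Let $\bL$ be uniform on $[-1,1]^2$, let $\bbeta_0\ne\boldsymbol 0$, and let censoring occur only at $\tau$. Suppose that failure is possible only at the times $\tau(1-2^{-j})$, $j\ge1$, with baseline odds $2^{-j}$. A sample contains only $O_{\P_0}(\log n)$ distinct failure times. Nevertheless, no residual algorithm of linear cost is efficient.
\end{exmp}

\section{The cost of the exact and profiled scores}
\label{sec:scores}

In this section, we compare the two scores in \eqref{eq:score}. The analysis is now in the worst case, and the algorithm is no longer required to produce residuals.

We consider one coordinate of the score. The inputs are relative risks $w\in(0,\infty)^n$ and covariate values $L\in[-1,1]^n$, which can vary separately once $p\ge2$. The output is a single number, which must be within $\epsilon n$ of the score. Let $\mathsf C_{\mathrm{exact}}(n,d,\epsilon)$ and $\mathsf C_{\mathrm{prof}}(n,d,\epsilon)$ be the least worst-case costs of deterministic algorithms that achieve this on all data sets with $\max_td_t\le d$. We read $\log(1/0)$ as $\infty$.

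\begin{thm}
\label{thm:scores}
There are absolute constants $c,C>0$ such that, for all $2\le d\le n$ and $0\le\epsilon\le1/4$,
\begin{align*}
cn\log\min\{d,\log(1/\epsilon)\}&\le\mathsf C_{\mathrm{exact}}(n,d,\epsilon)\le Cn\log\min\{d,\log(1/\epsilon)\},\\
cn\log\min\{n,\log(1/\epsilon)\}&\le\mathsf C_{\mathrm{prof}}(n,d,\epsilon)\le Cn\log^2(1/\epsilon).
\end{align*}
\end{thm}

\noindent At $\epsilon=0$, the first lower bound is essentially that of \citet{baur}. For $\epsilon>0$ their differentiation argument is unavailable, since an approximation need not have accurate derivatives. We recover the residuals by minimizing over $L$ instead. The upper bounds combine tilting and Fourier inversion with sharing of work across the nested risk sets, so that each failure time is charged according to $d_t$ rather than $r_t$.

The theorem has three consequences. At a fixed tolerance, both scores can be evaluated in linear time, for every pattern of ties and all relative risks. At tolerance $\epsilon=1/n$, which is negligible next to sampling error, the exact score with unrestricted ties has cost of order exactly $n\log\log n$. Finally, $\mathsf C_{\mathrm{exact}}\le C\,\mathsf C_{\mathrm{prof}}$ throughout. The inequality can be strict in order: if all ties are pairs, the exact score is available without error at cost $O(n)$, whereas the profiled score at tolerance $1/n$ requires order at least $n\log\log n$. Baer's comparison is correct for the two algorithms he considers, but it does not reflect a worst-case advantage of the profiled score itself.

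\section{Discussion}

Finiteness of the set of mass points entered the efficiency theory as a technical convenience. Theorem~\ref{thm:upper} shows that the bound can be attained without it, while Theorem~\ref{thm:lower} shows that it is needed to attain the bound through residuals at linear cost. The price of dropping it is real but small, since any unbounded factor is enough.

The scope of the results should be kept in mind. As with the $n\log n$ bound for sorting, the lower bounds do not cover machines that round a real number to a memory address in one step. Nor do they cover transcendental operations applied after the relative risks are formed. Theorem~\ref{thm:lower} concerns estimating functions of the form \eqref{eq:resid}, and we do not know whether it extends to arbitrary estimators. The two bounds on $\mathsf C_{\mathrm{prof}}$ do not match as $\epsilon\to0$. Lastly, the algorithms assume exact arithmetic, and a numerically stable implementation would require further work.

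\appendix

\section{Computational preliminaries}

\subsection{Fast polynomial arithmetic}

Polynomials of degree $O(q)$ can be multiplied, or divided as power series to order $q$, at cost $O(q)$. One such polynomial can be evaluated at $q$ points at cost $O(q\log q)$ \citep[Chapters 2 and 3]{bcs}. With the fast Fourier transform, counting all operations multiplies these bounds by $O(\log q)$. Complex arithmetic changes only the constants.

\begin{lem}
\label{lem:fast}
Let $q\ge2$. Given $(x_i,c_i)_{i\le m}$ and $(z_j,c_j')_{j\le q}$ with $1+z_jx_i\ne0$, each of the following lists can be computed at cost $O\{(m+q)\log q\}$:
\begin{enumerate}
\item[(a)] $\sum_ic_ix_i^l$ for $0\le l\le q$;
\item[(b)] $\prod_i(1+z_jx_i)$, $\sum_ic_i(1+z_jx_i)^{-1}$ and $\sum_ic_i(1+z_jx_i)^{-2}$ for $j\le q$;
\item[(c)] $\sum_jc_j'(1+z_jx_i)^{-1}$ for $i\le m$.
\end{enumerate}
\end{lem}

\begin{proof}
Split the $x_i$ into groups of size at most $q$. Within a group, a binary tree of multiplications expresses each product or sum in (b) as a ratio of polynomials in $z$, at cost $O(q\log q)$. Evaluate these at the $z_j$ for (b), or expand $\sum_ic_i(1+zx_i)^{-1}$ as a series for (a), and then combine the groups. For (c), form the rational function of $x$ once and evaluate it on each group.
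\end{proof}

\subsection{Counting sign patterns}

For $s\ge m$, call a set $\Gamma\subset\R^m\times\R^m$ \emph{$s$-simple} if it is covered by affine images of at most $3^s$ real algebraic sets, each of dimension at most $m$ and defined by equations of degree at most three in at most $3s$ variables.

\begin{lem}
\label{lem:graph}
Fix a computation tree and all but $m\le n$ of its inputs. Let $x$ denote the remaining inputs and $y$ denote $m$ of its outputs. The pairs $(x,y)$ arising from runs of cost at most $s$ form an $s$-simple set.
\end{lem}

\begin{proof}
There are at most $3^s$ paths of cost at most $s$. Along one path, introduce a variable for each product, and two for each quotient, namely the reciprocal of the divisor and the result. Every computed quantity is affine in $x$ and these variables, and each new variable is determined by a quadratic equation. The equations define the graph of a rational map on a subset of $\R^m$, in at most $m+2(s-n)\le3s$ variables.
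\end{proof}

We use the following consequence of \citet[Theorem 1.1]{barone}. Let $V\subset\R^D$ have dimension at most $m$ and be defined by equations of degree at most $d_0$. Then $r$ polynomials of degree at most $d_1$, where $d_1\ge2d_0$, take at most
\begin{equation}
\sum_{j=0}^m4^j\binom{r+1}{j}\left\{\binom{D+1}{D-m+j+1}(2d_0)^{D-m}d_1^m+2(D-j+1)\right\}\label{eq:bb}
\end{equation}
distinct vectors of signs on $V$.

Let $k\ge4$ be a power of two and let $T:=2\log k$. Let $\mathcal P_k$ be the $k^2$-dimensional space of real polynomials in two variables with degree less than $k$ in each. Given $P_1,\dots,P_T\in\mathcal P_k$, put $\sigma:=(\sign P_1,\dots,\sign P_T)$. A \emph{word} is a sequence $(\sigma_1,\dots,\sigma_m)$ of elements of $\{-1,1\}^T$, so there are $k^{2m}$ words. Say that $\Gamma$ \emph{reaches} the word if some $(x,y)\in\Gamma$ has $\sigma(x_i,y_i)=\sigma_i$ for all but at most $m/8$ indices $i$.

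\begin{lem}
\label{lem:count}
An $s$-simple set reaches at most $C^sk^{3m/2}$ words, where $C$ is absolute.
\end{lem}

\begin{proof}
On each algebraic set, apply \eqref{eq:bb} to the $r=Tm$ polynomials $P_l(x_i,y_i)$, with $d_0=3$, $d_1=2k$ and $D\le3s$. Since $\sum_{j\le m}\binom{Tm+1}{j}\le(2eT)^m$ and $m\le s$, there are at most $C^s(Tk)^m$ sign vectors on $\Gamma$. Each accounts for at most $2^m(k^2)^{m/8}$ words. The claim follows from $T\le Ck^{1/4}$.
\end{proof}

\begin{lem}
\label{lem:poles}
If $g$ is meromorphic on $\mathbb C$ with at least $k$ distinct poles and $P\in\mathcal P_k$ is nonzero, then $P\{x,g(x)\}$ is not identically zero.
\end{lem}

\begin{proof}
Write $P=\sum_{j\le l}c_j(x)y^j$ with $c_l\ne0$. The case $l=0$ is clear. Otherwise $c_l$, having degree less than $k$, is nonzero at some pole of $g$, and $P\{x,g(x)\}$ has a pole there.
\end{proof}

\section{Proofs for Section~\ref{sec:eff}}

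\subsection{Proof of Theorem~\ref{thm:lower}}

The cost is always at least $n$, so by adjusting $c$ we may take $k\ge4$ to be a power of two. Let $I$ be the set of subjects for whom $\mathcal E$ occurs, and let $m:=|I|$. Then $m/n\to\rho$. For $i\in I$ we have $M_i(\tau)=-g(w_i)$, where
\[
g(x):=x\Lambda_c(\tau)+\sum_{t\in\mJ}\frac{a_tx}{1+a_tx}.
\]
Because $\sum_ta_t<\infty$, the function $g$ is meromorphic on $\mathbb C$, with a pole at each point $-1/a_t$. Let $\nu$ be the law of $w$ given $\mathcal E$, which has no atoms.

\medskip\noindent\emph{Step 1: efficiency determines most residuals.}
Let $\mathcal G$ be generated by the seed and $(w_i,X_i,\Delta_i)_{i\le n}$, and put $D_i:=R_i-M_i(\tau)$. Efficiency says that
\[
\sum_i\bL_iD_i+\sum_i\int\bl\,\dd M_i=o_{\P}(n^{1/2}).
\]
The $D_i$ and the second sum are $\mathcal G$-measurable, and the $\bL_i$ are independent given $\mathcal G$. Take conditionally independent copies $\bL_i'$. The display holds for the copies too, so $\sum_i(\bL_i-\bL_i')D_i=o_{\P}(n^{1/2})$.

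These summands are conditionally independent and symmetric, so multiplying them by independent random signs $\xi_i$ does not change the law of the sum. For fixed vectors $v_i$, the Paley--Zygmund inequality gives $\P(\|\sum\xi_iv_i\|^2\ge\frac12\sum\|v_i\|^2)\ge1/12$. Hence $\sum_i\|\bL_i-\bL_i'\|^2D_i^2=o_{\P}(n)$. By bounded convergence,
\[
\E\Big\{n^{-1}\sum_i\theta_i\min(1,D_i^2)\Big\}\to0,\qquad\theta_i:=\E(\|\bL_i-\bL_i'\|^2\mid\mathcal G).
\]
The $\theta_i$ are identically distributed and are positive for $i\in I$. For $\zeta\in(0,1)$ and $\alpha>0$, the number of $i\in I$ with $|D_i|>\zeta$ is at most
\[
\#\{i\in I:\theta_i<\alpha\}+\alpha^{-1}\zeta^{-2}\sum_i\theta_i\min(1,D_i^2).
\]
Letting $n\to\infty$ and then $\alpha\to0$ yields
\begin{equation}
\#\{i\in I:|R_i+g(w_i)|>\zeta\}=o_{\P}(n).\label{eq:most}
\end{equation}

\noindent\emph{Step 2: cutting the graph of $g$.}
By Lemma~\ref{lem:poles}, $P\{x,g(x)\}$ has countably many zeros for each nonzero $P\in\mathcal P_k$. It is therefore nonzero $\nu$-almost everywhere. Suppose that $P_1,\dots,P_{l-1}$ have been chosen, with $l\le T$, so that their signs along the graph divide $\nu$ into $2^{l-1}$ cells of equal mass. The map
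\[
P\mapsto\Big(\int_B\sign P\{x,g(x)\}\,\dd\nu(x)\Big)_{\text{cells }B}
\]
is odd on the unit sphere of $\mathcal P_k$, and it is continuous by dominated convergence. As $2^{l-1}\le k^2-1$, the Borsuk--Ulam theorem supplies a zero $P_l$, which bisects every cell. After $T$ steps, $\sigma\{x,g(x)\}$ is uniform on $\{-1,1\}^T$ under $\nu$. By continuity there is $\zeta\in(0,1)$ such that, with $\nu$-probability at least $15/16$,
\begin{equation}
\sigma(x,y)=\sigma\{x,g(x)\}\quad\text{whenever }|y-g(x)|\le\zeta.\label{eq:stable}
\end{equation}

\noindent\emph{Step 3: counting.}
By \eqref{eq:most}, \eqref{eq:stable} and the law of large numbers, with probability tending to one we have $\sigma(w_i,-R_i)=\sigma\{w_i,g(w_i)\}$ for all but at most $m/8$ indices $i\in I$. Call this event $G_n$.

Condition on the seed, on all $(X_i,\Delta_i)$, on $I$, and on $w_i$ for $i\notin I$. This fixes the tree, and $(w_i)_{i\in I}$ are independent with law $\nu$. The word $(\sigma\{w_i,g(w_i)\})_{i\in I}$ is thus uniform over all $k^{2m}$ words. For $s\ge n$, Lemma~\ref{lem:graph} shows that the points $(w_i,-R_i)_{i\in I}$ from runs of cost at most $s$ form an $s$-simple set. On $G_n\cap\{\mathrm{cost}\le s\}$ this set reaches the word. By Lemma~\ref{lem:count}, that event has conditional probability at most $C^sk^{-m/2}$. This tends to zero for $s=c\rho n\log k$ with $c$ small enough, which proves the first claim.

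If $\mJ$ is infinite, the positive summable numbers $a_t$ take infinitely many values, so the first claim holds for every $k$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Sums over subjects run over $i>n_0$. Omitting the pilot changes $\sum_i\bS_{\mathrm{eff},i}$ by $O_{\P}(n_0^{1/2})$, which is negligible.

\medskip\noindent\emph{Cost.}
Call $t$ active if $\widehat a_t>0$. Almost surely ties occur only in $\mJ$, so the number $q$ of active times is at most $\min(|\mJ|,n_0)$. At inactive times $h_i=1$, and running sums give all their contributions to \eqref{eq:proposal} at cost $O(n)$. The values of $Y_i$ and $Y_i^\dagger$ at the active times divide the subjects into at most $2q+1$ classes. Applying Lemma~\ref{lem:fast}(b) to each class gives $A_0,B_0,Q$ at every active time. Applying Lemma~\ref{lem:fast}(c) to each class then gives the residuals. The total is $O\{(n+q^2)\log(q+2)\}$, and $q^2\le n$.

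\medskip\noindent\emph{Efficiency.}
From here on, constants may depend on $\P_0$. Define $A_1,B_1$ like $A_0,B_0$, with an extra factor $\bL_j$. Then $\bU=\sum_t\bU_t$, where
\begin{equation}
\bU_t=\frac{A_1B_0-A_0B_1}{Q}=\frac1Q\sum_{i,j}(\bL_i-\bL_j)\,\delta N_i\,Y_j^\dagger w_j\,h_ih_j,\label{eq:pairs}
\end{equation}
and $\bU_t:=\boldsymbol 0$ if the risk set is empty.

Off $\mJ$ there are no ties and $h_i=1$. With $\bar\bL_n:=\sum Y_iw_i\bL_i/\sum Y_iw_i$, these times contribute $\sum_i\int_{\mJ^c}(\bL_i-\bar\bL_n)\,\dd M_i$, as in \citet{ag}. This differs from $\sum_i\int_{\mJ^c}(\bL_i-\bl)\,\dd M_i$ by a martingale whose second moment is at most $Cn\int\E\|\bar\bL_n-\bl\|^2\,\dd\Lambda_c=o(n)$.

For $t\in\mJ$, put $\boldsymbol D_t:=\bU_t-\sum_i\{\bL_i-\bl(t)\}\delta M_i(t)$. Given the pilot, the covariates and the history before $t$, the $\delta N_i(t)$ are independent. For $i\ne j$, the conditional mean of $\delta N_iY_j^\dagger w_j$ is
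\begin{equation}
\frac{Y_iY_ja_tw_iw_j}{(1+a_tw_i)(1+a_tw_j)},\label{eq:sym}
\end{equation}
which is symmetric in $i$ and $j$. So \eqref{eq:pairs} has conditional mean zero, and the $\boldsymbol D_t$ are orthogonal. Next, since $\delta N_i-a_tw_iY_i^\dagger=(1+a_tw_i)\delta M_i$, we have $\bU_t=(Z_1B_0-Z_0B_1)/Q$, where
\[
Z_0:=\sum_ih_i(1+a_tw_i)\delta M_i,\qquad Z_1:=\sum_i\bL_ih_i(1+a_tw_i)\delta M_i.
\]
The $w_i$ are bounded above and below, so the ratios $h_i/h_j$ are bounded whatever the value of $\widehat a_t$. With $h:=\max_ih_i$, it follows that $\|B_l\|/Q\le C/h$ and that $Z_l$ has conditional second moment at most $Ch^2na_t$, for $l=0,1$. Hence $\E\|\boldsymbol D_t\|^2\le Cna_t$.

Fix $t\in\mJ$. Since $\E\,\delta N(t)=a_t\E\{Y^\dagger(t)w\}>0$, we have $\widehat a_t\to a_t$ in probability, and so $\max_i|h_i(1+a_tw_i)-1|\to0$. Conditioning on the pilot gives
\[
Z_0=\sum_i\delta M_i+o_{\P}(n^{1/2}),\qquad Z_1=\sum_i\bL_i\delta M_i+o_{\P}(n^{1/2}).
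\]
The law of large numbers gives $B_0/Q\to1$ and $B_1/Q\to\bl(t)$. Thus $\boldsymbol D_t=o_{\P}(n^{1/2})$. For a finite set $F\subset\mJ$, the sum of the $\boldsymbol D_t$ outside $F$ has second moment at most $Cn\sum_{t\notin F}a_t$. Letting $F$ increase to $\mJ$ proves efficiency.

\medskip\noindent\emph{The root.}
For $\bbeta$ near $\bbeta_0$, the logarithms of $w_i$, $h_i$ and $Q$ have bounded first and second derivatives, including through $\widehat a_t$. By \eqref{eq:pairs}, the first two derivatives of $\bU_t$ are bounded by $Cd_t$. In particular, $\bU/n$ has bounded second derivatives.

Now differentiate \eqref{eq:pairs} at $\bbeta_0$ for fixed $t\in\mJ$. The derivative of $Q^{-1}$ contributes $O(\|\bU_t\|)=o_{\P}(n)$. The derivative of $h_ih_j$ is symmetric in $i$ and $j$. By \eqref{eq:sym} it contributes $Q^{-1}$ times a double sum with a bounded kernel of mean zero given the pilot, which is again $o_{\P}(n)$. The contribution of the derivative of $w_j$, divided by $n$, converges to
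\[
-\E\left[\frac{Y(t)a_tw}{(1+a_tw)^2}\{\bL-\bl(t)\}\{\bL-\bl(t)\}^\top\right].
\]
These limits can be summed over $\mJ$ because $\E(d_t/n)\le Ca_t$. Off $\mJ$, the usual Cox calculation gives the limit $-\int\E\{Yw(\bL-\bl)(\bL-\bl)^\top\}\,\dd\Lambda_c$. The total is $-\mathcal I$. Hence, with probability tending to one, $\bbeta\mapsto\bbeta+\mathcal I^{-1}\bU(\bbeta)/n$ is a contraction of the ball of radius $n^{-1/3}$ about $\bbeta_0$ into itself. By Taylor's theorem, its fixed point equals $\bbeta_0+\mathcal I^{-1}\bU(\bbeta_0)/n+o_{\P}(n^{-1/2})$. \qed

\section{Proof of Theorem~\ref{thm:scores}}

\subsection{The lower bounds}

We first pass from a scalar output to a vector.

\begin{lem}
\label{lem:scalar}
Let $\mathcal X\subset\R^m$ be finite, with $m\le n$, let $F:\mathcal X\to[-k,k]^m$, and let $\theta>0$. Suppose that, on every input $(x,L)\in\mathcal X\times[-1,1]^m$, a tree has cost at most $s$ and returns a number within $\theta$ of $-\langle L,F(x)\rangle$. Then some $s$-simple set contains, for each $x\in\mathcal X$, a point $(x,y)$ with $\|y-F(x)\|^2\le5k\theta$.
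\end{lem}

\begin{proof}
Assign each $x\in\mathcal X$ to the path followed by the input $(x,F(x)/k)$, and fix one such path. Introduce variables for its products and quotients as in Lemma~\ref{lem:graph}. Encode the outcome of a sign test on a quantity $\alpha$ either by $\alpha=0$, or by $\alpha z=\pm1$ and $z=z'^2$ with new variables $z,z'$. Encode $|L_i|\le1$ by $L_i^2+z_i^2=1$. Collect $L$ and the new variables in a vector $v$.

This gives quadratic equations $q_j(x,v)=0$ in at most $3m+2(s-n)\le3s$ variables. Their solutions correspond to the inputs with $L\in[-1,1]^m$ that follow the path, and on them the output is an affine function $f(x,v)$. Define
\[
\Psi(x,v):=f(x,v)+\tfrac k2\|L\|^2+\zeta\|v\|^2+\lambda\sum_jq_j(x,v)^2-\langle\xi,v\rangle.
\]
Each $x$ assigned to the path has a solution $v_x$ with $L=F(x)/k$. Choose $\zeta>0$ so that $\zeta\|v_x\|^2\le\theta/4$ for all these $x$.

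Comparison with $v_x$ shows that $\Psi(x,\cdot)$ has minimizers, bounded uniformly over $\lambda\ge0$ and $\|\xi\|\le1$. Any limit of minimizers as $\lambda\to\infty$ and $\xi\to0$ solves the equations, and the sum of the first three terms of $\Psi$ is no larger there than at $v_x$. Now
\[
-\langle L,F\rangle+\tfrac k2\|L\|^2=\frac{\|kL-F\|^2-\|F\|^2}{2k},
\]
so such a limit satisfies $\|kL-F(x)\|^2\le2k(2\theta+\theta/4)$. We can therefore fix $\lambda$ so that, for all small $\xi$ and all $x$ assigned to the path, every minimizer satisfies $\|kL-F(x)\|^2\le5k\theta$.

By Sard's theorem, we may take $\xi$ to be a regular value of $(x,v)\mapsto\nabla_v\Psi(x,v)+\xi$, a map that does not depend on $\xi$. Then $\{\nabla_v\Psi=0\}$ has dimension $m$, is defined by cubics, and contains the minimizers. Take its image under $(x,v)\mapsto(x,kL)$, and then the union over the at most $3^s$ paths.
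\end{proof}

Let $k\ge4$ be a power of two and let $K:=k^2$. For each score we construct a block of at most $2K$ subjects. Among them are $K$ \emph{variable} subjects, whose relative risks are an arbitrary permutation of $1,\dots,K$.

For the exact score, the block consists of the variable subjects alone. A fixed set of $k$ of them fail together, and the rest are censored just afterward. Write $e_j$ for the elementary symmetric polynomials of $1,\dots,K$. Dividing $\sum_je_jz^j$ by $1+w_iz$ shows that $\mu_i=g(w_i)$, where
\[
g(x):=\sum_{j=1}^k(-1)^{j-1}\frac{e_{k-j}}{e_k}x^j.
\]

For the profiled score, the variable subjects are censored after $k$ failure times. At each of these times, a further pair of subjects with a common fixed relative risk fails. Number the times backward, so that the $j$th risk set consists of the variable subjects and pairs $1,\dots,j$. We choose the relative risk of pair $j$ so that the $j$th root is $u_j:=K^2+j$. This is possible because the other members of that risk set have $\sum w_i/(w_i+u_j)\in(0,2)$. Indeed, for $j=1$ the sum is below one, and for $j>1$ it is below its value at $u_{j-1}$, which is two. For the variable subjects, $\mu_i=g(w_i)$ with
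\[
g(x):=\sum_{j=1}^k\frac{x}{x+u_j}.
\]

In both cases $g$ does not depend on the permutation, and $0\le g\le k$ on $\{1,\dots,K\}$. Moreover, no nonzero $P\in\mathcal P_k$ vanishes at all $K$ points $(a,g(a))$. If one did, then $P\{x,g(x)\}$, whose numerator has degree at most $(k-1)+k(k-1)<K$, would vanish identically. For the profiled score this contradicts Lemma~\ref{lem:poles}. For the exact score it is impossible because the polynomials $x^ig(x)^j$, $0\le i,j<k$, have distinct degrees.

The $K\times K$ matrix with entries $a^ig(a)^j$ is therefore invertible. Its entries are rational, with numerators and denominators at most $2^{k^C}$. By Cramer's rule the entries of its inverse are at most $2^{k^C}$, after enlarging $C$. Label $1,\dots,K$ by the $K$ elements of $\{-1,1\}^T$, and let $P_l\in\mathcal P_k$ interpolate the $l$th coordinate of the label at the points $(a,g(a))$. The bound on the coefficients gives an absolute $C_1$ such that
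\begin{equation}
\sigma(a,y)\text{ is the label of }a\text{ whenever }|y-g(a)|\le2^{-k^{C_1}}.\label{eq:label}
\end{equation}

Suppose that $n\ge2K$ and $\epsilon>0$. Place $\lfloor n/(2K)\rfloor$ blocks one after another in time, and censor any remaining subjects before the first failure. There are $m\ge n/4$ variable subjects. Let $\mathcal X$ be the set of vectors $x$ of their relative risks, so that $|\mathcal X|=(K!)^{m/K}\ge(k^2/e)^m$.

Multiply all relative risks in the $j$th block by $\Theta^{-j}$. The $\pi_{it}$ are invariant under a common rescaling of a risk set. As $\Theta\to\infty$, the later blocks have vanishing relative weight at each failure time, so every $\mu_i$ converges to its value in an isolated block. Fix $\Theta$ so that $\sum|\mu_i-g(x_i)|\le\epsilon n$ for all $x\in\mathcal X$, the sum being over variable subjects.

Set $L_i=0$ for all other subjects, and subtract $\sum L_i\Delta_i$ from the output, which is free. An algorithm of cost $s$ then satisfies Lemma~\ref{lem:scalar} with $F(x)=(g(x_i))_{i\le m}$ and $\theta=2\epsilon n\le8\epsilon m$. For each $x\in\mathcal X$ we obtain a point with $\|y-F(x)\|^2\le40k\epsilon m$. If $\epsilon\le2^{-k^{C_2}}$ for a large absolute $C_2\ge3$, then \eqref{eq:label} applies to all but at most $m/8$ coordinates. So an $s$-simple set reaches $|\mathcal X|$ distinct words, and Lemma~\ref{lem:count} gives
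\[
(k^2/e)^m\le C^sk^{3m/2}.
\]
Since $n/4\le m\le s$, it follows that $s\ge cn\log k$.

For the exact score, take $k$ to be the largest power of two not exceeding $\min\{d,\log(1/\epsilon)\}^{1/C_2}$. For the profiled score, whose blocks have only ties of size two, replace $d$ by $n$. If $k\ge4$, then $2K\le k^3\le n$ as required. If $k<4$, the claimed bound follows from $s\ge n$. The case $\epsilon=0$ follows from the case $\epsilon=2^{-n}$. \qed

\subsection{The upper bound for small ties}

Number the subjects by decreasing time, so that each risk set is a prefix $\{1,\dots,r_t\}$. We must compute $\sum_iL_i\pi_{it}$ at each failure time. Adjoin a symbol $\iota$ with $\iota^2=0$, which changes costs by a constant factor. For the exact score, the coefficient of $z^{d_t}$ in
\[
\prod_{i\le r_t}\{1+zw_i(1+\iota L_i)\}
\]
is $e_{d_t}(\mathcal R_t)(1+\iota\sum_iL_i\pi_{it})$.

Let $D\ge2$. For each level $l\le\lceil\log D\rceil$, form the products over consecutive groups of $2^l$ subjects, and their running products modulo $z^{2^l+1}$. Each level costs $O(n)$ given the previous one. Suppose that $2^{l-1}<d_t\le2^l$. The prefix is a union of initial groups at level $l$ and at most one group from each lower level. Multiplying these factors from smallest to largest costs $O(d_t)$. Since $\sum_td_t\le n$, all times with $d_t\le D$ are handled without error at cost $O(n\log D)$. Taking $D=d$ shows that $\mathsf C_{\mathrm{exact}}\le Cn\log d$.

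\subsection{The upper bound for large ties}

Let $\epsilon>0$, $b:=\lceil8\log(1/\epsilon)\rceil+C_0$ and $\eta:=2^{-b}$, where $C_0$ is a large absolute integer. The preceding algorithm handles the times with $d_t\le b^2$ at cost $O(n\log b)$. We treat each remaining time with error $O(\eta^{1/8}d_t)$, which is at most $\epsilon d_t$, at cost $O(d_t\log b+b^2)$, after shared work of cost $O(n\log b)$. Summing over times gives $\mathsf C_{\mathrm{exact}}\le Cn\log b$. Below we write $d$ and $r$ for $d_t$ and $r_t$. We assume $d<r$, since otherwise every $\pi_{it}$ equals one.

\medskip\noindent\emph{Step 1: shared work.}
At each of the at most $n/b^2$ remaining times, compute the power sums $\sum_{i\le r}w_i^l$ and $\sum_{i\le r}L_iw_i^l$ for $l\le b$. Applying Lemma~\ref{lem:fast}(a) between consecutive times, this costs $O(n\log b)$.

As the prefix grows, also maintain its Cartesian tree, a heap-ordered binary tree that takes $O(n)$ operations in total \citep{gabow}. The $q$ largest entries of a heap-ordered binary tree can be found in $O(q)$ operations \citep{fred}; \citet{brodal} use heap selection for range queries in a similar way. Call the $\min(r,4d)$ largest relative risks in the risk set \emph{heavy} and the others \emph{light}. Let $v_0$ be the largest light value, or zero if there is none. Subtracting the heavy power sums gives the light ones, at cost $O\{(d+b)\log b\}$.

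\medskip\noindent\emph{Step 2: the tilt.}
Put $p_i(u):=w_i/(w_i+u)$ and $\psi(u):=\sum_{i\le r}p_i(u)$. We find $u\ge2v_0$ such that
\begin{equation}
|\psi(u)-d|\le3\eta d.\label{eq:tilt}
\end{equation}
Let $j:=\lceil\eta d\rceil$. Let $W$ be the sum of all but the $d-j$ largest relative risks, and let $v$ be the largest term in that sum. Linear-time selection among the heavy values gives $W$ at cost $O(d)$. Set $u_0:=\max\{\eta W/(2d),2v_0\}$. Then $\psi(u_0)\ge(1-2\eta)d$, by the following three cases.
\begin{itemize}
\item If $u_0=2v_0$, there are $4d$ heavy subjects, each with $p_i\ge1/3$.
\item If $v\ge u_0/\eta$, there are $d-j+1\ge(1-\eta)d$ subjects with $p_i\ge1-\eta$.
\item Otherwise, $\psi(u_0)\ge W/(v+u_0)\ge\eta W/(2u_0)=d$.
\end{itemize}
Also $2u_0/\eta^2\ge W/j$, so $\psi(2u_0/\eta^2)\le(d-j)+j=d$.

For $u\ge u_0$, light subjects have $w_i/u\le1/2$. Keeping $b$ terms of the geometric series for their $p_i(u)$ evaluates $\psi(u)$ with relative error at most $\eta$, at cost $O(d+b)$. A binary search that compares such values with $d$ maintains $\psi\ge(1-2\eta)d$ at its left endpoint and $\psi\le(1+2\eta)d$ at its right endpoint. First search the points $2^lu_0$, $0\le l\le2b+1$. This takes $O(\log b)$ evaluations and gives an interval $[u_1/2,u_1]$.

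On that interval, with $s_i:=u_1/(w_i+u_1)$,
\[
p_i(u)=\sum_{l\ge0}(1-u/u_1)^l(s_i^l-s_i^{l+1}),
\]
and $b$ terms again give relative error at most $\eta$. Once Lemma~\ref{lem:fast}(a) has supplied the power sums of the heavy $s_i$, an evaluation of $\psi$ costs only $O(b)$. After $b$ bisections, the ratio of the endpoints is at most $1+\eta$. Since $u\psi(u)$ is increasing, the right endpoint satisfies \eqref{eq:tilt}.

\medskip\noindent\emph{Step 3: very large ties.}
Under $\P_u$, let $\xi_i$ be independent Bernoulli variables with means $p_i(u)$, and put $S:=\sum\xi_i$ and $Z:=\sum L_i\xi_i$. Our target is $\E_u(Z\mid S=d)$, which does not depend on $u$. Let $u_*$ solve $\psi(u_*)=d$. All $p_i$ are decreasing in $u$, so \eqref{eq:tilt} gives
\begin{equation}
\sum_i|p_i(u)-p_i(u_*)|\le3\eta d.\label{eq:tv}
\end{equation}
Summing the heavy terms directly and the light terms by their series, we obtain $\E_{u_*}Z$ with error $O(\eta d)$ at cost $O(d+b)$.

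When a sum of independent Bernoulli variables has an integer mean, that mean is a mode \citep{darroch}. As $\var_{u_*}S\le d$, Chebyshev's inequality gives $\P_{u_*}(S=d)\ge cd^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
|\E(Z\mid S=d)-\E_{u_*}Z|\le\{\var_{u_*}Z/\P_{u_*}(S=d)\}^{1/2}\le Cd^{3/4}.
\]
If $d>\eta^{-1/2}$, this is $O(\eta^{1/8}d)$, and we return the computed value of $\E_{u_*}Z$.

\medskip\noindent\emph{Step 4: the other ties.}
Suppose that $d\le\eta^{-1/2}$, and work under $\P_u$. By \eqref{eq:tv} and coupling, $\P(S=d)\ge cd^{-1/2}-3\eta d\ge c'd^{-1/2}$. Let $V:=\var S$. Replacing each light term of $V$ by $w_i/u$ gives a computable $\widetilde V\in[V,3V]$. Let $H$ be the least power of three with $H^2\ge C_3b(\widetilde V+b)$, found by $O(b)$ comparisons. For a large absolute $C_3$, Bernstein's inequality gives $\P(|S-d|\ge H)\le\eta^2$. With $\omega:=e^{2\pi\sqrt{-1}/H}$, the sums
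\begin{equation}
\frac1H\sum_{|l|<H/2}\omega^{-ld}\,\E\omega^{lS},\qquad\frac1H\sum_{|l|<H/2}\omega^{-ld}\,\E(Z\omega^{lS})\label{eq:fourier}
\end{equation}
pick out the event $S\equiv d\pmod H$. They therefore equal $\P(S=d)+O(\eta^2)$ and $\E\{ZI(S=d)\}+O(\eta d)$, the latter by the Cauchy--Schwarz inequality.

Since $|1-p_i+p_i\omega^l|\le\exp\{-8p_i(1-p_i)l^2/H^2\}$, we have
\[
|\E\omega^{lS}|\le e^{-8Vl^2/H^2},\qquad|\E(Z\omega^{lS})|\le Cd\,e^{-8Vl^2/H^2}.
\]
If $V\le b$, then $H=O(b)$. Otherwise $H^2=O(bV)$. In either case, keeping only the terms with $|l|\le Cb$ changes the two sums in \eqref{eq:fourier} by $O(\eta)$ and $O(\eta d)$.

It remains to evaluate the retained terms. With $x_i:=w_i/u$ and $z=\omega^l$,
\[
\E z^S=\prod_i\frac{1+zx_i}{1+x_i},\qquad\E(Zz^S)=\E z^S\sum_i\frac{L_izx_i}{1+zx_i}.
\]
No denominator vanishes, because $H$ is odd. Lemma~\ref{lem:fast}(b) gives the heavy factors and summands exactly, at cost $O(d\log b)$. The light $x_i$ are at most $1/2$ and sum to at most $2d$. Hence $b$ terms of the power series give both the natural logarithm of the light product and the light sum with error $O(\eta d)$, at cost $O(b)$ for each $z$. The computed logarithm $y$ is $O(d)$, so $2b$ squarings of $1+\eta^2y$ give $e^y$ with relative error $O(\eta)$.

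We have obtained $\P(S=d)$ with error $O(\eta d)$ and $\E\{ZI(S=d)\}$ with error $O(\eta d^2)$, at cost $O(d\log b+b^2)$. Their true ratio has absolute value at most $d$, and the denominator is at least $c'd^{-1/2}$. The computed ratio thus has error $O(\eta d^{5/2})=O(\eta^{1/4}d)$. This proves the upper bound for the exact score.

\medskip\noindent\emph{The profiled score.}
At a tied time the required quantity is $\E_{u_*}Z$. Steps 1 and 2 and the first part of Step 3 compute it with error $O(\eta d_t)$ at cost $O(d_t\log b+b^2)$, for any value of $d_t$. The prefix power sums are now needed at every tied time, and computing them directly costs $O(nb)$. Untied times are handled by running sums. The total is $O(nb^2)$. \qed

\end{document}
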